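\documentclass[11pt]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=\textup{(\roman*)}}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\X}{\mathbb X}
\newcommand{\K}{\mathbb K}
\newcommand{\cL}{\mathcal L}
\newcommand{\hL}{\widehat{\mathcal L}}
\newcommand{\sL}{\mathscr L}
\newcommand{\bL}{\bar{\mathscr L}}
\newcommand{\sM}{\mathscr M}
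\newcommand{\fD}{\mathfrak D}
\newcommand{\fF}{\mathfrak F}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}

\title[Unrecorded regimes of switching diffusions]{Detection of Unrecorded
Regimes by Semigroup Blocks of Switching Diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A switching diffusion can be checked by comparing its higher block-generator
coefficients with the powers of the first one. We ask whether such checks
detect every set of unrecorded regimes that destroys the Markov property. For
analytic coefficients the answer depends on the dimension. In dimension at
least three, for generic diffusion matrices and arbitrary drifts and rates,
the Chapman--Kolmogorov equation implies the Markov property. If $n$ regimes
are recorded under $m$ labels, the checks up to order $n-m+1$ suffice, and this
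order is sharp. On tori of dimension one and two the implication fails for
every diffusion matrix. More precisely, for every $r$, every model on the
circle and every model on the two-torus with a reversible regime shares all its
$r$-dimensional distributions with a stationary non-Markov process that has
finitely many unrecorded regimes. The same holds for switching
Ornstein--Uhlenbeck models on the line.
\end{abstract}
\maketitle

\section{Introduction}

The list of regimes in a hybrid model is usually a modelling decision. One
recorded label may cover several states with different dynamics. The recorded
process then typically has memory, although its local drift, diffusion matrix
and switching intensities remain well defined. We refer to Yin and Zhu
\cite{YZ} for background on switching diffusions.

Let $(X,\Lambda)$ be a stationary switching diffusion in dimension $d$,
\begin{equation}\label{eq:model}
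dX_t=b_{\Lambda_t}(X_t)\,dt+a_{\Lambda_t}(X_t)^{1/2}\,dW_t,
\end{equation}
where $\Lambda$ has $n$ states and jumps from $\ell$ to $k$ at rate
$q_{\ell k}(X_t)$. Only $Z_t=(X_t,\tau(\Lambda_t))$ is recorded, where $\tau$
assigns one of $m$ labels to each regime. When $m=1$, only the position is
recorded. Cheng \cite{Ch} develops nonparametric estimators of the semigroup
blocks
\[
\bar P_\Delta^{ij}g(x)
=\mathbb E\bigl[g(X_\Delta)\mathbf 1_{\{\tau(\Lambda_\Delta)=j\}}
\mid Z_0=(x,i)\bigr]
\sim\sum_{k\ge0}\frac{\Delta^k}{k!}A_k^{ij}g(x)
\]
and of their block-generator coefficients $A_k^{ij}g$, assuming that all
regimes are recorded. The first coefficient $B=A_1$ encodes the drift,
diffusion matrix and intensities. Cheng proposes, as a specification check, to
compare a direct estimate of $A_2$ with the value implied by a fitted model.

If the model is fitted without parametric restrictions, the implied value is
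$B^2$. The check then concerns the first of the identities
\begin{equation}\label{eq:check}
A_k=B^k,\qquad k=2,3,\dots,
\end{equation}
which are the infinitesimal form of the Chapman--Kolmogorov equation. They hold
automatically when no regime is missing. Our question is the converse.
\emph{Can unrecorded regimes make $Z$ non-Markov and still pass these checks?}

For general processes, the Chapman--Kolmogorov equation does not imply the
Markov property. Examples are due to L\'evy \cite{Le}, Feller \cite{Fe},
Rosenblatt and Slepian \cite{RS}, and Courbage and Hamdan \cite{CH}. F\"ollmer,
Wu and Yor \cite{FWY} construct, for every $r$, continuous non-Brownian
processes with the $r$-dimensional distributions of Brownian motion. Their
construction changes the measure on a fixed time interval, and does not give a
stationary model with finitely many hidden states. In the positive direction,
Burke and Rosenblatt \cite{BR} prove the implication for functions of
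reversible chains. The gap matters in statistics, since the tests of
A\"it-Sahalia, Fan and Jiang \cite{AFJ} rest on the Chapman--Kolmogorov
equation; see the discussion by Chen and Hong \cite{CHo}. Recent likelihood
theory for hidden switching diffusions \cite{Ch2} takes the set of regimes as
given. We know of no earlier result in which the implication is forced by the
diffusion matrix or depends on the dimension.

We give three answers, all for analytic coefficients. First, let $d\ge3$. If the
diffusion matrices satisfy a generic condition on finitely many derivatives at
one point, then $Z$ is Markov if and only if \eqref{eq:check} holds for
$k\le n-m+1$ (Theorem~\ref{thm:rigid}). No reversibility is assumed, and no
genericity is required of the drifts or rates. Second, this order cannot be
lowered (Proposition~\ref{prop:sharp}). In particular, the second-order check
is complete against one extra regime, but not against two. Third, when $d\le2$
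no condition on the diffusion matrices can make the checks complete.
Theorem~\ref{thm:invisible} constructs non-Markov recorded processes with
exactly the $r$-dimensional distributions of a given model. It applies to the
model simulated in \cite{Ch}.

The first result follows the invariant-subspace approach to functions of finite
chains, as in Gurvits and Ledoux \cite{GL}, with scalars replaced by fractions
of differential operators. We show that undetected memory forces a relative or
conformal Killing tensor of a diffusion metric. Generic absence of Killing
tensors is proved by Kruglikov and Matveev \cite{KM}, and that of conformal
Killing vectors by Beig, Chru\'sciel and Schoen \cite{BCS}. Relative Killing
tensors are studied by Kruglikov \cite{Kr}. We prove the variant needed here.
One step, Lemma~\ref{lem:across}, is an elementary argument modelled on the
involutivity of characteristics \cite{Ga}. The counterexamples use a conformal
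symmetry, which always exists when $d\le2$, to produce an exact identity among
resolvents. The passage from two times to $r$ times multiplies conditionally
centered pieces, an idea already present in \cite{RS,FWY}.

Sections~\ref{sec:model} and~\ref{sec:prelim} set up the problem.
Section~\ref{sec:rigid} proves completeness of the checks, and
Section~\ref{sec:invisible} contains the constructions.
Sections~\ref{sec:example} and~\ref{sec:discussion} give an example and a
discussion. The appendix proves genericity.

\section{Model and observation scheme}\label{sec:model}

\subsection*{Switching diffusion}
The position space $\X$ is $\R^d$ or the torus $\T^d$. Functions of position
and regime are written as column vectors. The semigroup of $(X,\Lambda)$ is
$P_t$, and its generator is
\[
(\cL F)_\ell=\sL_\ell F_\ell+\sum_{k\ne\ell}q_{\ell k}(F_k-F_\ell),
\qquad
\sL_\ell=b_\ell^\top\nabla+\tfrac12\operatorname{tr}(a_\ell\nabla^2).
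\]
The invariant law is $\nu$, and $\varpi_\ell$ is its density in regime $\ell$.

\subsection*{Observation scheme}
Fix a surjection $\tau:\{1,\dots,n\}\to\{1,\dots,m\}$. A \emph{recorded
function} is a function of position and label. Define
\[
\pi_\ell=\frac{\varpi_\ell}{\sum_{\tau k=\tau\ell}\varpi_k},
\qquad (Jg)_\ell=g_{\tau\ell},
\qquad (\Pi F)_i=\sum_{\tau\ell=i}\pi_\ell F_\ell .
\]
Thus $J$ lifts recorded functions, $\Pi$ is conditional expectation given
$Z_0$, and $\Pi J$ is the identity. The Markov property of $Z$ always refers to
its own filtration.

\subsection*{Recorded blocks}
The blocks and their coefficients are the entries of
\[
\bar P_t=\Pi P_tJ,\qquad A_k=\Pi\cL^kJ .
\]
Iterating Dynkin's formula, as in \cite[Proposition~3.3]{Ch}, gives
\begin{equation}\label{eq:expansion}
\Bigl\|\bar P_tg-\sum_{s\le k}\frac{t^s}{s!}A_sg\Bigr\|_\infty
\le\frac{t^{k+1}}{(k+1)!}\|\cL^{k+1}Jg\|_\infty,\qquad g\in C_c^\infty .
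\end{equation}
The operator $B=A_1$ is a switching generator with $m$ regimes. Its
coefficients $\bar a_i,\bar b_i,\bar q_{ij}$ are the $\pi$-averages of
$a_\ell$, $b_\ell$ and $\sum_{\tau k=j}q_{\ell k}$ over $\tau\ell=i$. We write
$\bL_i$ for its diffusion operators.

\begin{definition}
The model \emph{passes the check of order $k$} if $A_k=B^k$ on $C_c^\infty$.
\end{definition}

\section{Assumptions and preliminaries}\label{sec:prelim}

\begin{assumption}[Analytic coefficients and stationarity]\label{A1}
The coefficients are real-analytic, each $a_\ell$ is positive definite, and the
rates are bounded. The directed graph of the pairs with
$q_{\ell k}\not\equiv0$ is strongly connected. The process is nonexplosive and
is started from an invariant probability measure $\nu$.
\end{assumption}

The equation $\cL^*\varpi=0$ is an elliptic system with analytic coefficients,
so its solutions are analytic \cite{MN}. The strong maximum principle and
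connectivity give $\varpi_\ell>0$. Hence the weights $\pi_\ell$ are positive and
analytic.

\subsection*{Fractions of differential operators}
For a connected open set $O$, let $\K(O)$ be the field of quotients of
real-analytic functions on $O$. Put $\K=\K(\X)$ and
$\fD=\K[\partial_1,\dots,\partial_d]$. Principal symbols are formed by
replacing $\partial$ by $\xi$. They are multiplicative, so $\fD$ has no zero
divisors.

Let $P,Q\ne0$ have order at most $s$. Counting dimensions over $\K$ gives
nonzero $P',Q'$ of order at most $t$ with $PQ'=QP'$ as soon as
$2\binom{t+d}{d}>\binom{t+s+d}{d}$. By Ore's theorem \cite{Or}, the fractions
$PQ^{-1}$ therefore form a division ring $\fF$, in which finitely many elements
have a common right denominator. The same count shows that a bounded number of
arithmetic operations on operators of bounded order gives a fraction whose
numerator and denominator have bounded order.

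Put $\ord(PQ^{-1})=\ord P-\ord Q$, and write $O(s)$ for an element of order at
most $s$. Such an element $E$ has a symbol $\sigma_s(E)\in\K(\xi)$, homogeneous
of degree $s$. It is the quotient of the principal symbols if $\ord E=s$, and
zero otherwise. Symbols are additive and multiplicative. The Leibniz rule and
$[E,Q^{-1}]=-Q^{-1}[E,Q]Q^{-1}$ extend the usual commutator formula to $\fF$:
\[
\sigma_{s+t-1}([E,F])=\{\sigma_s(E),\sigma_t(F)\},\qquad
\{f,g\}=\nabla_\xi f\cdot\nabla_xg-\nabla_xf\cdot\nabla_\xi g .
\]
Write $\alpha_i=\frac12\xi^\top\bar a_i\xi$ for the symbol of $\bL_i$.

\begin{assumption}[No symmetry up to degree $R$]\label{A2}
We have $d\ge3$, and the following hold, where $p$ is homogeneous with
$1\le\deg p\le R$.
\begin{enumerate}
\item If $p\in\K[\xi]$ is irreducible and divides $\{\alpha_i,p\}$, then $p$ is
proportional to $\alpha_i$.
\item If $O$ is a ball, $p\in\K(O)[\xi]$, and $\alpha_i$ divides
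$\{\alpha_i,p\}$, then $\alpha_i$ divides $p$.
\item The forms $\alpha_i$ and $\alpha_i-\alpha_j$, $i<j$, are irreducible and
pairwise nonproportional over $\K$.
\end{enumerate}
\end{assumption}

Parts (i) and (ii) exclude nontrivial relative and conformal Killing tensors of
the metrics $\bar a_i^{-1}$. The assumption involves only the recorded
diffusion matrices. The next result is proved in the appendix.

\begin{proposition}[Genericity]\label{prop:generic}
For $d\ge3$ and all $m,R$, there is a nonzero polynomial in the entries of
$\bar a_1,\dots,\bar a_m$ and finitely many of their derivatives with the
following property. If it is nonzero at one point of $\X$, then
Assumption~\ref{A2} holds.
\end{proposition}

For each $R$, the assumption thus holds on a set of analytic diffusion matrices
that is open and dense in a $C^s$ topology. On $\T^d$ this set contains almost
all positive definite trigonometric polynomials of a sufficiently high degree.

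\subsection*{Memory operators}
As in the projection method of Zwanzig \cite{Zw}, put
\[
u=\cL J-JB,\qquad v=\Pi\cL-B\Pi .
\]
Then $\Pi u=0$, $vJ=0$, and
\begin{equation}\label{eq:defect}
A_{k+1}-BA_k=v\cL^kJ,\qquad
v\cL^{k+1}J=v\cL^ku+v\cL^kJB,\qquad A_2-B^2=vu .
\end{equation}
The conditions $u=0$ and $v=0$ are the two classical sufficient conditions for
the Markov property, due to Dynkin and to Rogers and Pitman; see \cite{RP}. The
following criterion contains both. A single subscript $I$ on a matrix selects
the rows in $I$.

\begin{lemma}[Markov criterion]\label{lem:markov}
Suppose Assumption~\ref{A1} holds. Let $I$ be a set of regimes, and let
$\Gamma$ be an analytic matrix with rows indexed by all regimes and columns by
$I$. Suppose that $\Gamma_I$ is the identity, that $\Gamma_{\ell k}=0$ for
$\tau\ell\ne\tau k$, and that
\begin{equation}\label{eq:criterion}
J=\Gamma J_I,\qquad \cL\Gamma=\Gamma(\cL\Gamma)_I,\qquad v\Gamma=0 .
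\end{equation}
Then $Z$ is Markov.
\end{lemma}

\begin{proof}
The operator $M_0=(\cL\Gamma)_I$ is $\diag(\sL_k)_{k\in I}$ plus a matrix
function. It satisfies $\cL\Gamma=\Gamma M_0$ and
$B\Pi\Gamma=\Pi\Gamma M_0$. Let $O$ be a ball in $\R^d$, or the whole torus,
and mark Dirichlet semigroups by the subscript $O$. Uniqueness for parabolic
systems gives
\[
e_O^{t\cL}\Gamma=\Gamma e_O^{tM_0},\qquad
e_O^{tB}\Pi\Gamma=\Pi\Gamma e_O^{tM_0}.
\]
Multiplication by a recorded function commutes with $\Gamma$ and $\Pi$. For
nonnegative recorded functions $g_1,\dots,g_r\in C_c^\infty(O)$, it follows that
\[
\Pi e_O^{t_1\cL}g_1e_O^{t_2\cL}\cdots e_O^{t_r\cL}Jg_r
=e_O^{t_1B}g_1e_O^{t_2B}\cdots e_O^{t_rB}g_r .
\]
Let $O$ increase to $\X$. The case $r=1$ shows that $e_O^{tB}$ increases to
$\bar P_t$. By monotone convergence, the finite-dimensional distributions of
$Z$ are the products of the kernels $\bar P_t$.
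\end{proof}

\begin{proposition}[The second-order check]\label{prop:two}
Suppose Assumption~\ref{A1} holds and $A_2=B^2$. Then
$a_\ell=\bar a_{\tau\ell}$ for every $\ell$. If in addition $n=m+1$, or if
$(X,\Lambda)$ is reversible, then $Z$ is Markov.
\end{proposition}

\begin{proof}
The symbol $\sigma_4((A_2-B^2)_{ii})$ is the variance of
$\frac12\xi^\top a_\ell\xi$ under the positive weights
$(\pi_\ell)_{\tau\ell=i}$. This proves the first claim.

If $n=m+1$, the projection $1-J\Pi$ has rank one. Write it as $yz^\top$ with
$y,z\in\K^n$. Then $u=y(z^\top u)$, $v=(vy)z^\top$ and
$0=vu=(vy)(z^\top u)$. This is a column times a row over a ring without zero
divisors, so $v=0$ or $u=0$. In the reversible case $v$ is the adjoint of $u$,
and $vu=0$ gives $u=0$, as in \cite{BR}. Apply Lemma~\ref{lem:markov} with
$\Gamma=J$ if $u=0$, and with the identity matrix if $v=0$.
\end{proof}

\section{Completeness of the checks in dimension at least three}
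\label{sec:rigid}

\begin{theorem}[Chapman--Kolmogorov implies Markov]\label{thm:rigid}
For $d\ge3$ and every $n$ there is an integer $R=R(n,d)$ such that, under
Assumptions~\ref{A1} and~\ref{A2}, the following are equivalent.
\begin{enumerate}
\item The model passes the checks of orders $2,\dots,n-m+1$.
\item $\bar P_{2\Delta}=\bar P_\Delta^2$ along some sequence
$\Delta\downarrow0$.
\item The recorded process $Z$ is Markov.
\end{enumerate}
\end{theorem}

The main step is to construct the matrix $\Gamma$ of Lemma~\ref{lem:markov}. In
the next three lemmas we assume \ref{A1}, \ref{A2} and (i). We may suppose that
$n>m$. By Proposition~\ref{prop:two}, $v$ has order at most one, and for
$\tau\ell=i$,
\[
\sL_\ell=\bL_i+\theta_\ell^\top\bar a_i\nabla,\qquad
\theta_\ell=\bar a_i^{-1}(b_\ell-\bar b_i).
\]
Put $\beta_\ell=\theta_\ell^\top\bar a_i\xi$. We repeatedly use the following
consequence of the Leibniz rule.
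\begin{itemize}
\item[(P)] Let $p$ be irreducible with $p\nmid\{\alpha_i,p\}$, and let $\beta$
be a polynomial. If $f\in\K(\xi)$ has multiplicity
$c\in\mathbb Z\setminus\{0\}$ at $p$, then $\{\alpha_i,f\}+\beta f$ is nonzero
and has multiplicity exactly $c-1$.
\end{itemize}

\subsection{An invariant graph}

\begin{lemma}\label{lem:graph}
There are a set $I$ of regimes and a matrix $E\in\fF^{I^c\times I}$ with entries
$O(0)$ such that
\begin{equation}\label{eq:graph}
J=\binom1EJ_I,\qquad \cL\binom1E=\binom1EM,\qquad v\binom1E=0,
\end{equation}
where $M=\cL_{II}+\cL_{II^c}E$. The entries of $E$ are fractions of operators
whose orders are bounded by a number $R(n,d)\ge2$.
\end{lemma}

\begin{proof}
Let $\mathcal W_s$ be the right $\fF$-span of the columns of
$J,\cL J,\dots,\cL^sJ$. These subspaces of $\fF^n$ start in dimension $m$ and
increase strictly until they become $\cL$-invariant. Hence
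$\mathcal W=\mathcal W_{n-m}$ is invariant. By (i) and \eqref{eq:defect},
$v\mathcal W=0$.

Apply Gaussian elimination to the spanning columns, one at a time. Clear the
previous pivot rows from the new column. If the result is nonzero, divide it on
the right by an entry of maximal order, and clear the new pivot row from the
previous columns. All entries of the processed columns remain $O(0)$. This gives
a basis of $\mathcal W$ of the form $\binom1E$, and \eqref{eq:graph} follows.
The number of operations and the orders of the inputs are bounded in terms
of~$n$.
\end{proof}

This lemma does not use Assumption~\ref{A2}, and it fixes the value of $R$. In
the rest of the construction, $k$ ranges over $I$ and $\ell$ over $I^c$. The
middle identity in \eqref{eq:graph} is the Riccati equation
\begin{equation}\label{eq:riccati}
\mathcal R(E):=\cL_{I^cI}+\cL_{I^cI^c}E-E\cL_{II}-E\cL_{II^c}E=0 .
\end{equation}
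Since the off-diagonal entries of $\cL$ are functions,
\begin{equation}\label{eq:first}
\sL_\ell E_{\ell k}-E_{\ell k}\sL_k=O(0).
\end{equation}

\subsection{Regimes with the same label}

\begin{lemma}\label{lem:within}
The matrix $E^0=\sigma_0(E)$ is an analytic function of $x$ alone, and
$E^0_{\ell k}=0$ for $\tau\ell\ne\tau k$. The remainder $E^1=E-E^0$ is
$O(-2)$. The operator $D=\mathcal R(E^0)$ is a matrix function, and
\begin{equation}\label{eq:D}
D_{\ell k}=-(\alpha_{\tau\ell}-\alpha_{\tau k})\,\sigma_{-2}(E^1_{\ell k}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the leading symbol.}
If $\tau\ell\ne\tau k$, the left side of \eqref{eq:first} has order
$\ord E_{\ell k}+2$. Thus $E_{\ell k}=O(-2)$. If $\tau\ell=\tau k=i$, then
$f=\sigma_0(E_{\ell k})$ satisfies
$\{\alpha_i,f\}+(\beta_\ell-\beta_k)f=0$. By (P) and \ref{A2}(i), $f$ is an
element of $\K$ times a power of $\alpha_i$. Its degree is zero, so $f\in\K$.
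The equation now reads
\begin{equation}\label{eq:parallel}
\nabla E^0_{\ell k}+(\theta_\ell-\theta_k)E^0_{\ell k}=0 .
\end{equation}
Consequently the differential operator $D$ has order zero. Also $E^1=O(-1)$.

\emph{Step 2: the one-forms $\theta_\ell$ are closed.}
Put $\Gamma=\binom1{E^0}$ and $\mathcal E=\Gamma\K^I$. Taking $\sigma_0$ in
\eqref{eq:graph} gives $J=\Gamma J_I$, so $\mathcal E$ contains the vector
$\one$ of ones. By \eqref{eq:parallel}, $\mathcal E$ is stable under the
operators $\nabla^\theta_r=\partial_r+\diag(\theta_{1,r},\dots,\theta_{n,r})$,
$1\le r\le d$.

The operator $v\Gamma=-v\binom0{E^1}$ is $O(0)$. For any regime $\ell$, the
symbol $\sigma_1(v_{i\ell})$ equals
$(\pi_\ell\theta_\ell-\nabla\pi_\ell)^\top\bar a_i\xi$ if $\tau\ell=i$, and
vanishes otherwise. Hence $\sigma_1(v\Gamma)=0$ says that
\[
\Pi\nabla^\theta_rF=\partial_r(\Pi F),\qquad F\in\mathcal E .
\]
The diagonal matrix $\Omega=[\nabla_r^\theta,\nabla_s^\theta]$ therefore
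preserves $\mathcal E$, and $\Pi\Omega$ vanishes on $\mathcal E$. It follows
that
\[
0=(\Pi\Omega^2\one)_i
=\sum_{\tau\ell=i}\pi_\ell
(\partial_r\theta_{\ell,s}-\partial_s\theta_{\ell,r})^2,
\]
where the sum is over all regimes with label $i$. The weights are positive, so
every $\theta_\ell$ is closed. On a ball, write
$\theta_\ell-\theta_k=\nabla\varphi$. By \eqref{eq:parallel},
$e^\varphi E^0_{\ell k}$ is constant there. Thus $E^0$ is analytic on $\X$.

\emph{Step 3: the next symbol.}
Subtracting $\mathcal R(E^0)$ from \eqref{eq:riccati} gives
\[
\sL_\ell E^1_{\ell k}-E^1_{\ell k}\sL_k=-D_{\ell k}+O(-1).
\]
For different labels this proves \eqref{eq:D}. Let $\tau\ell=\tau k=i$ and
$f=\sigma_{-1}(E^1_{\ell k})$. Then
\[
\{\alpha_i,f\}+(\beta_\ell-\beta_k)f=-D_{\ell k}.
\]
Suppose that $f\ne0$. By (P) and \ref{A2}(i), $f=p/\alpha_i^c$, where $p$ is a
polynomial of degree $2c-1\le R$ that is not divisible by $\alpha_i$. In
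particular $c\ge1$. With $\varphi$ as in Step~2,
\[
\{\alpha_i,e^\varphi p\}=-e^\varphi D_{\ell k}\alpha_i^c ,
\]
which contradicts \ref{A2}(ii). Hence $f=0$ and $D_{\ell k}=0$.
\end{proof}

\subsection{Regimes with different labels}

By \eqref{eq:D}, a nonzero entry of $D$ would give a symbol of $E^1$ a pole
along a crossing $\alpha_i=\alpha_j$. We rule this out.

\begin{lemma}\label{lem:across}
The matrix $D$ vanishes.
\end{lemma}

\begin{proof}
Fix labels $i\ne j$ and put $\delta=\alpha_i-\alpha_j$. Let
$\mathcal O\subset\K(\xi)$ be the ring of fractions whose denominators are not
divisible by $\delta$. By \ref{A2}(i) and (iii), the elements
\[
\gamma=\{\alpha_i,\delta\}=\{\alpha_j,\delta\},\qquad
w_i=\prod_{\iota\ne i,j}(\alpha_i-\alpha_\iota),\qquad
w_j=\prod_{\iota\ne i,j}(\alpha_j-\alpha_\iota)
\]
are units of $\mathcal O$. Moreover $w_i\equiv w_j$ modulo $\delta$.

Let $\mathcal Y=\{y\in\fD^I:Ey\in\fD^{I^c}\}$. This is a right $\fD$-module,
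and $M\mathcal Y\subset\mathcal Y$ by \eqref{eq:graph}. The principal symbols of
its elements, together with zero, are the homogeneous elements of a graded
submodule $\mathcal S\subset\K[\xi]^I$. Put
$\mathcal S_\delta=\mathcal O\mathcal S$. The entries of $E$ have a common right
denominator, so $\mathcal S_\delta\supset\delta^{c_*}\mathcal O^I$ for some
$c_*\ge1$.

\emph{Step 1: two operations on $\mathcal S_\delta$.}
Since $M=\diag(\sL_k)+O(0)$, the module $\mathcal S$ is stable under
$\mathsf A=\diag(\alpha_{\tau k})$. For each label $\iota$, the map
$T_\iota y=My-y\bL_\iota$ preserves $\mathcal Y$. Up to a map that does not
raise the order, it acts on coordinate $k$ by
$y_k\mapsto\sL_ky_k-y_k\bL_\iota$. If $\tau k\ne\iota$, this action raises the
order by two and multiplies the symbol by $\alpha_{\tau k}-\alpha_\iota$. If
$\tau k=\iota$, it raises the order by at most one and acts on the symbol by
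\[
\mathsf X_kp=\{\alpha_{\tau k},p\}+\beta_kp .
\]
Apply $T_i$, then $T_j$, and then each remaining $T_\iota$ once. The composition
raises the order by at most $2m-1$, and the neglected terms raise it by at most
$2m-2$. So $\mathcal S$ is stable under the induced operator $\mathcal T$ on
symbols. This operator is diagonal and of first order, with
\[
(\mathcal Tp)_k=w_i\,\delta\,\mathsf X_kp_k\quad(\tau k=i),\qquad
(\mathcal Tp)_k=-w_j\,\mathsf X_k(\delta p_k)\quad(\tau k=j).
\]
The identity $\mathcal T(p/f)=2\mathcal Tp/f-\mathcal T(fp)/f^2$ shows that
$\mathcal T$ also preserves $\mathcal S_\delta$.

\emph{Step 2: separation of the labels.}
Let $\mathsf P$ be the projection on the coordinates with label $j$. We show
that $\mathsf P\mathcal S_\delta\subset\mathcal S_\delta$. In coordinates with
label $i$ or $j$, the operator $\mathcal T'=(w_j\gamma)^{-1}\mathcal T$
preserves each $\delta^c\mathcal O$, $c\ge0$. On
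$\delta^c\mathcal O/\delta^{c+1}\mathcal O$ it acts as multiplication by $c$ for
label $i$, and by $-(c+1)$ for label $j$. These two sets of integers are
disjoint. We can therefore choose $\chi\in\mathbb Q[t]$ with
\[
\chi\equiv0\ \ \text{modulo}\prod_{0\le c<c_*}(t-c),\qquad
\chi\equiv1\ \ \text{modulo}\prod_{0\le c<c_*}(t+c+1).
\]
For $p\in\mathcal S_\delta$, the vector
$p'=\prod_{\iota\ne i,j}(\mathsf A-\alpha_\iota)p$ lies in $\mathcal S_\delta$
and is supported on the labels $i,j$. Moreover
$\chi(\mathcal T')p'\equiv w_j\mathsf Pp$ modulo $\delta^{c_*}\mathcal O^I$.
Hence $\mathsf Pp\in\mathcal S_\delta$.

\emph{Step 3: removal of the pole.}
Fix $k$ with $\tau k=j$. The ideal
$\{f\in\mathcal O:f\be_k\in\mathcal S_\delta\}$ equals $\delta^c\mathcal O$ for
some $c\ge0$. Since $\mathcal S$ is graded, there is $y\in\mathcal Y$, of some
order $s$, with $\sigma_s(y)=p\,\be_k$ and $p$ of multiplicity $c$ at $\delta$.
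Then $T_jy=O(s+1)$ and
\[
\mathsf P\sigma_{s+1}(T_jy)=(\mathsf X_kp)\,\be_k .
\]
This vector lies in $\mathcal S_\delta$ by Step~2. By (P), this is possible only
if $c=0$.

Finally let $\tau\ell=i$. The element $(E^1y)_\ell=(Ey-E^0y)_\ell$ is a
differential operator. Its symbol of order $s-2$ is therefore a polynomial. By
\eqref{eq:D}, this symbol equals $-D_{\ell k}\,p/\delta$. As $\delta\nmid p$, we
get $D_{\ell k}=0$. The entries with equal labels vanish by \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Assume (i), and put $\Gamma=\binom1{E^0}$. We have seen that $J=\Gamma J_I$.
The equation $D=0$ is the second identity in \eqref{eq:criterion}. The
differential operator $v\Gamma=-v\binom0{E^1}$ is $O(-1)$, so it vanishes.
Lemma~\ref{lem:markov} gives (iii).

If (iii) holds, the identity in (ii) holds almost everywhere for every $\Delta$.
It holds everywhere because both sides are continuous, by interior parabolic
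regularity.

Suppose that some check fails, and let $k\ge2$ be the first failing order. Each
$A_s$ preserves $C_c^\infty$, and $\bar P_\Delta$ is a contraction. Hence
\eqref{eq:expansion} gives, for $g\in C_c^\infty$,
\[
\lim_{\Delta\downarrow0}\Delta^{-k}
\bigl(\bar P_{2\Delta}g-\bar P_\Delta^2g\bigr)
=\frac{2^k-2}{k!}(A_k-B^k)g .
\]
Thus (ii) implies (i).
\end{proof}

\begin{corollary}[Fixed-mesh detection]\label{cor:fixed}
Under the assumptions of Theorem~\ref{thm:rigid}, let $\X=\T^d$ and suppose that
$Z$ is not Markov. Then every bounded interval contains only finitely many
meshes $\Delta>0$ with $\bar P_{2\Delta}=\bar P_\Delta^2$.
\end{corollary}

\begin{proof}
The semigroup $P_t$ is analytic on $L^2$, so
$\bar P_{2\Delta}-\bar P_\Delta^2$ is analytic in $\Delta>0$. By
Theorem~\ref{thm:rigid}, it has no zero near $0$.
\end{proof}

\section{Regimes that pass the checks}\label{sec:invisible}

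In this section $B$ is the generator of a given $m$-regime model satisfying
Assumption~\ref{A1}, with invariant law $\bar\nu$. We construct larger models
whose first recorded coefficient is $B$.

\subsection{Splitting a regime}
Replace regime $1$ by $N+1$ copies, all with label $1$. Let the columns of $\Xi$
form a basis of the vectors in $\R^{N+1}$ with zero sum. We write a function on
the enlarged state space as $(f,F)$, where $f$ has $m$ components and $F$ has
$N$. Its values are $f_1\one+\Xi F$ on the copies and $f_i$ on the regimes
$i\ge2$. Multiplication by a recorded function $g$ sends $(f,F)$ to
$(gf,g_1F)$.

For $\kappa>0$, a scalar function $c$, a row $w$, a column $z$ and an
$N\times N$ matrix $C$ of functions, put
\begin{equation}\label{eq:split}
\hL(f,F)=\bigl(Bf+(cf_1+wF)\be_1,\ zf_1+HF\bigr),
\qquad H=B_{11}-\kappa+C .
\end{equation}
Semigroups with bounded potentials are defined by their Duhamel series.

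\begin{lemma}[Splitting]\label{lem:split}
There is $\varepsilon_N>0$ with the following property. Let the entries of
$c,w,z,C$ be analytic and bounded by $\varepsilon_N\kappa$. Let
$h=(\one,h^\circ)$ be analytic, with $|h^\circ|\le\varepsilon_N$ and $\hL h=0$.
Then $\cL=h^{-1}\hL h$ generates a nonexplosive switching diffusion with $m+N$
regimes and with coefficients as in Assumption~\ref{A1}. Its semigroup is
$h^{-1}e^{t\hL}h$.
\end{lemma}

\begin{proof}
If $c,w,z,C$ vanish, $\hL$ generates the given model together with a copy index.
The index is drawn uniformly on entering regime $1$, and is redrawn at rate
$\kappa$. The remaining terms add a matrix function acting on the copies. For
small $\varepsilon_N$, its entries are smaller than $\kappa/(N+1)$, and
$\frac12\le h\le2$. So $\hL$ is the sum of a bounded potential and an
irreducible switching generator with bounded rates and the original diffusion
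operators. This generator is nonexplosive. Since $h$ is bounded and $\hL h=0$,
the associated Feynman--Kac local martingale is a martingale. The Doob transform
by $h$ is therefore conservative. It adds $a_\ell\nabla\log h_\ell$ to the drift
and multiplies the rate from $\ell$ to $k$ by $h_k/h_\ell$.
\end{proof}

\subsection{Sharpness of the order}

\begin{proposition}\label{prop:sharp}
Let $\X=\T^d$, $d\ge1$. For every $B$ and every $N\ge2$, there is a model
satisfying Assumption~\ref{A1}, with $n=m+N$ and $A_1=B$, that passes the checks
of orders $2,\dots,N$ and fails the check of order $N+1$.
\end{proposition}

\begin{proof}
Let $\phi$ be analytic and nonconstant. Take $\kappa=1$, let $\varepsilon>0$ be
small, and put
\[
(CF)_s=\varepsilon F_{s+1},\quad
h^\circ=\varepsilon\phi\,\be_N,\quad
\mu^\circ F=\varepsilon\phi F_1,\quad
z=-Hh^\circ,\quad c=\mu^\circ Ch^\circ,
\]
with $F_{N+1}=0$. Define $w$ by requiring
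$\bar\nu\bigl((wF+\mu^\circ HF)\be_1\bigr)=0$ for all smooth $F$. Integration by
parts gives $wF=\varepsilon w_*F_1-\mu^\circ CF$, with $w_*$ analytic and
independent of $\varepsilon$. Since $N\ge2$, we have
$wh^\circ=\mu^\circ z=-c$. Thus $\hL h=0$, and Lemma~\ref{lem:split} applies.

Put $\widehat\Pi(f,F)=f+(\mu^\circ F)\be_1$. Then $\widehat\Pi h=\one$ and
$\bar\nu\circ\widehat\Pi\circ\hL=0$. The invariant law of $\cL$ is therefore
$\Phi\mapsto\bar\nu(\widehat\Pi(h\Phi))$. As $\widehat\Pi$ commutes with
multiplication by recorded functions, $\Pi\Phi=\widehat\Pi(h\Phi)$.

Let $\hat u=\hL hJ-hJB$ and $\hat v=\widehat\Pi\hL-B\widehat\Pi$. Substitution
gives $\hat ug=(0,(u_0g)\be_N)$ and $\hat v(f,F)=v_0F_1$, where
\begin{align*}
u_0g&=\varepsilon\{B_{11}(\phi g_1)-g_1B_{11}\phi-\phi(Bg)_1\},\\
v_0F_1&=\varepsilon\{w_*F_1+\phi(B_{11}-1)F_1\}\be_1
-\varepsilon B(\phi F_1\be_1).
\end{align*}
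Since $\widehat\Pi\hat u=0$, we have $A_1=B$ and
$v\cL^ku=\hat v\hL^k\hat u$. The row $w$ involves only $F_1$ and $F_2$, and each
application of $H$ lowers the smallest nonzero index by at most one. Hence
$\hL^k\hat ug=(0,H^k((u_0g)\be_N))$ for $k\le N-2$, and
\[
v\cL^ku=0\quad(k\le N-2),\qquad v\cL^{N-1}u=\varepsilon^{N-1}v_0u_0 .
\]
The $(1,1)$ entry of $v_0u_0$ has the nonzero symbol
$-\varepsilon^2(\nabla\phi^\top\bar a_1\xi)^2$. Now use \eqref{eq:defect}.
\end{proof}

\begin{remark}\label{rem:smooth}
The implication from (i) to (iii) in Theorem~\ref{thm:rigid} needs analyticity.
In the construction above take $m=N=1$, $C=0$, $h^\circ=\varepsilon\phi$ and
$\mu^\circ=\varepsilon\tilde\phi$, where $\phi,\tilde\phi$ are smooth,
nonconstant and have disjoint supports. By locality, $v\cL^ku=0$ for every $k$,
so all checks are passed. The Markov property would give $vP_tu=0$. But
\[
\lim_{\varepsilon\to0}\varepsilon^{-2}\bar\nu(\tilde\phi\,vP_tu\phi)
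=e^{-t}\bar\nu\bigl((\nabla\tilde\phi^\top\bar a_1\nabla\tilde\phi)\,
e^{tB}(\nabla\phi^\top\bar a_1\nabla\phi)\bigr)>0,\qquad t>0 .
\]
\end{remark}

\subsection{Exact agreement of finite-dimensional distributions}

Call $\bL_1$ \emph{reversible} if
$\bL_1=(2p)^{-1}\operatorname{div}(p\,\bar a_1\nabla)$ for some positive
analytic $p$. Call $B$ \emph{exponentially ergodic} if $e^{tB}$ converges to
$\bar\nu$ exponentially fast in the operator norm associated with
$\|g\|_V=\sup|g|/V$, for some $V\ge1$ with $\bar\nu(V)<\infty$. This is the
ergodicity condition of \cite{Ch}. On a torus it always holds, with $V=1$.

\begin{theorem}[Invisible regimes]\label{thm:invisible}
Suppose that $B$ satisfies Assumption~\ref{A1} and that one of the following
holds.
\begin{enumerate}
\item $\X=\T^1$.
\item $\X=\T^2$ and $\bL_1$ is reversible.
\item $\X=\T^d$, $\bL_1$ is reversible, and $\bar a_1$ is a scalar function
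times the identity.
\item $\X=\R$, $B$ is exponentially ergodic, and
$\bL_1=\frac12\sigma^2\partial_x^2-\beta x\partial_x$ with $\sigma,\beta>0$.
\end{enumerate}
Then for every $r\ge2$ there is a model satisfying Assumption~\ref{A1}, with
$n\le m+90(r+1)$, whose recorded process is not Markov and has the following
property. For all times $t_1,\dots,t_r$, the law of $(Z_{t_1},\dots,Z_{t_r})$ is
the same as for the stationary process generated by $B$.
\end{theorem}

Such a model has $\bar P_t=e^{tB}$ for all $t$, and so passes every check. Every
analytic diffusion matrix admits a reversible drift. Thus, on $\T^1$ and
$\T^2$, the Chapman--Kolmogorov equation fails to imply the Markov property for
every choice of $\bar a_1,\dots,\bar a_m$. Case (iii) shows that some condition
on these matrices is needed in every dimension.

The proof rests on a resolvent identity that is destroyed by a scalar potential.

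\begin{lemma}[Conformal identity]\label{lem:null}
In each case of Theorem~\ref{thm:invisible} there are a row $w_0$, a column
$z_0$, a square matrix $C_0$ of size at most $90$, and a scalar function
$\omega_0$, all bounded and analytic, such that $H_0=B_{11}+C_0$ satisfies:
\begin{enumerate}
\item $w_0e^{tH_0}z_0=0$ as an operator, for every $t\ge0$;
\item if $\omega$ is a nonzero constant multiple of $\omega_0$, then
$w_0(H_0+\omega)^kz_0\ne0$ for some $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: normal form.}
We first choose coordinates in which
\begin{equation}\label{eq:normal}
\bL_1=\rho\,(\sM+2\nabla\log\psi\cdot\nabla),\qquad
\sM=\partial_1^2+\dots+\partial_d^2+\upsilon\,\partial_1,
\end{equation}
with $\rho,\psi$ positive and analytic and $\upsilon$ constant. In case (i), put
$\rho=\bar a_1/2$ and split $\bar b_1/\rho$ into its mean and a derivative. Case
(iii) is immediate. In case (ii), the uniformization theorem gives an analytic
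conformal map from $(\T^2,\bar a_1^{-1})$ to a flat torus. There the diffusion
matrix is scalar and the operator is still reversible. We take the first
coordinate along a vector of the dual lattice. In these three cases let $\phi$
be a nonconstant periodic analytic function of $x_1$. Write
$\partial=\partial_1$, and denote $\partial$-derivatives by primes.

In case (iv), rescale so that $\sigma^2=\beta$, and put
\[
x_1=\int_0^xe^{y^2}dy,\qquad \rho=\tfrac\beta2e^{2x^2},\qquad
\psi=1,\qquad\upsilon=0,\qquad\phi=\int_0^xe^{-y^2}dy .
\]
Let $\zeta=1/\rho$. In all four cases,
\begin{equation}\label{eq:bounded}
\phi,\quad\rho\phi',\quad\rho\phi'',\quad\rho\sM\phi,\quad\rho\zeta'
\qquad\text{are bounded}.
\end{equation}
Also $\psi^{-1}\rho\sM\psi-B_{11}$ is a bounded analytic function.

\emph{Step 2: the identity.}
For bounded analytic $\omega$ and large $\lambda$, put
\[
G=(\lambda-\omega-\rho\sM)^{-1}\rho=\{(\lambda-\omega)\zeta-\sM\}^{-1}.
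\]
Functions are regarded as multiplication operators. Define
\begin{align*}
S&=\tfrac12\{G\phi-\phi G-G(\sM\phi)G\},\\
T&=G\phi'(S+G\phi''G)\phi'-S\phi'G\phi',\\
Y(f)&=G\phi'GfG\phi'G\phi' .
\end{align*}
Since $[G,\phi]=G[\sM,\phi]G$, we have $S=G\phi'\partial G$. Hence
$T=G\phi'[G,\partial]\phi'G\phi'$. As $\partial$ commutes with $\sM$, we also
have $[G,\partial]=G\{(\lambda-\omega)\zeta\}'G$. Therefore
\begin{equation}\label{eq:T}
T=\lambda Y(\zeta')-Y((\omega\zeta)').
\end{equation}
This computation is valid in $\fF$, and for the actual resolvents on a torus. On
the line we need it for the actual resolvents only when $\omega=0$. There
$\int\zeta\,dx_1<\infty$, so $Gg$ and $\partial Gg$ are bounded whenever
$\rho g$ is bounded. The commutator identities then follow from
\eqref{eq:bounded} and the uniqueness of bounded solutions of the resolvent
equation.

Put $\Sigma=T$ if $\zeta'\equiv0$, and $\Sigma=[T,Y(\zeta')]$ otherwise. By
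\eqref{eq:T},
\[
\Sigma=-Y((\omega\zeta)')\qquad\text{or}\qquad
\Sigma=[Y(\zeta'),Y((\omega\zeta)')],
\]
respectively. In both cases $\Sigma=0$ when $\omega=0$.

In $\fF$, the symbol of $Y(f)$ is $(\phi')^3f|\xi|^{-8}$, and
\[
\{f_1|\xi|^{-8},f_2|\xi|^{-8}\}
=-8|\xi|^{-18}\,\xi\cdot(f_1\nabla f_2-f_2\nabla f_1).
\]
So $\Sigma\ne0$ in $\fF$ unless $(\omega\zeta)'$ is a constant multiple of
$\zeta'$. This exception cannot occur for both $\omega=\phi$ and
$\omega=\phi^2$. Otherwise $(\phi-c_1)\zeta$ and $(\phi^2-c_2)\zeta$ would both
be independent of $x_1$ for some constants $c_1,c_2$, and $\phi$ would be
constant. Choose $\omega_0\in\{\phi,\phi^2\}$ accordingly.

\emph{Step 3: matrix form.}
Put $G_0=(\lambda-\omega-\rho\sM)^{-1}$. By its definition and
\eqref{eq:bounded}, $\Sigma$ is a finite sum of words
$f_0G_0f_1G_0\cdots G_0f_s$. The functions $f_j$ are bounded and analytic, and do
not depend on $\lambda$ or $\omega$. Each word equals
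\[
f_0\be_1^\top\Bigl(\lambda-\omega-\rho\sM
-\sum_{j=1}^{s-1}f_j\be_j\be_{j+1}^\top\Bigr)^{-1}\be_sf_s .
\]
The expression $T$ has seven words of total length $17$. So $\Sigma$ has total
length at most $2(17+7\cdot4)=90$. Taking the direct sum and conjugating by
$\psi$ gives
\[
\psi^{-1}\Sigma\psi=w_0(\lambda-\omega-H_0)^{-1}z_0,
\]
with $C_0$ upper triangular. Uniqueness of Laplace transforms gives (i).

If (ii) failed, $w_0$ would annihilate the right $\fF$-span of the columns
$(H_0+\omega)^kz_0$. This finite-dimensional space is invariant under the
invertible matrix $\lambda-\omega-H_0$, and hence under its inverse. Then
$\Sigma=0$ in $\fF$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invisible}]
We work with the norm $\|\cdot\|_V$, giving the new components the weight
$V(\cdot,1)$. We use the fact that a simple isolated dominant eigenvalue of a
bounded operator persists, and varies analytically, under small analytic
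perturbations \cite[Chapter~VII]{Ka}.

\emph{Step 1: construction.}
Fix a nonzero multiple $\omega$ of $\omega_0$ so small that $e^{B+\omega}$ has
such an eigenvalue $e^{\gamma_0}$. Let $f^*$ and $\mu^*$ be its eigenfunction
and eigenmeasure, with $\mu^*(f^*)=1$. The transition densities are positive,
so we may take $f^*>0$ and $\mu^*$ positive with full support.

Chain $r+1$ copies of the data in Lemma~\ref{lem:null}. That is, let $C$ be
block bidiagonal, with diagonal blocks $C_0$ and superdiagonal blocks $z_0w_0$.
Put $w_1=(w_0,0,\dots,0)$, and let $z_1$ be the block column with last block
$z_0$ and other blocks zero. With $H$ as in \eqref{eq:split},
\[
Q:=w_1(\gamma_0-\omega-H)^{-1}z_1
=\bigl\{w_0(\gamma_0+\kappa-\omega-H_0)^{-1}z_0\bigr\}^{r+1}.
\]
On $C_c^\infty$, the operator in braces has an asymptotic expansion in powers of
$(\gamma_0+\kappa)^{-1}$ with coefficients $w_0(H_0+\omega)^kz_0$. These do not
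all vanish, and $\fD$ has no zero divisors. Hence $Q\ne0$ for large $\kappa$.

The finite signed measure $\mu^*(dx,\{1\})Q(x,dy)f_1^*(y)$ is then nonzero, and
so is its Fourier transform. We can therefore choose sines or cosines
$\chi_0,\chi_1$ with
\begin{equation}\label{eq:pairing}
\mu^*\bigl(\chi_0\,Q(\chi_1f_1^*)\,\be_1\bigr)\ne0 .
\end{equation}
In \eqref{eq:split}, take
\[
c=0,\qquad w=\varepsilon\chi_0w_1,\qquad z=z_1\chi_1,\qquad
h^\circ=\int_0^\infty e^{sH}z\,ds,\qquad 0\le\varepsilon\le1 .
\]
The bounds on $w,z,C$ do not depend on $\kappa$. We may thus fix $\kappa$ so
large that the size conditions of Lemma~\ref{lem:split} hold, $\|e^H\|<1$ and
$\|e^{H+\omega}\|<e^{\gamma_0}$. The function $h^\circ$ solves the elliptic
system $Hh^\circ=-z$, so it is analytic.

For bounded scalar functions $g_1,\dots,g_r$ and all $s_0,\dots,s_r\ge0$, we
have the operator identity
\begin{equation}\label{eq:rnull}
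w\,e^{s_0H}g_1e^{s_1H}\cdots g_re^{s_rH}z=0 .
\end{equation}
To see this, expand in the superdiagonal blocks by Duhamel's formula. Apart from
scalar factors, the result is a sum of integrals of products of $r+1$ factors,
each beginning with $w_0$ and ending with $z_0$. At least one factor contains no
$g_j$. That factor vanishes by Lemma~\ref{lem:null}(i).

In particular $wh^\circ=0$. So $\hL h=0$, and Lemma~\ref{lem:split} defines a
model $\cL$. At $\varepsilon=0$, the operator $e^{\hL}$ is block triangular with
diagonal blocks $e^B$ and $e^H$. For small $\varepsilon$, its spectrum thus
consists of one simple eigenvalue near $1$ and a part in a smaller disc. This
eigenvalue equals $1$, because $e^{\hL}h=h$. Hence $P_t$ converges to an
invariant probability measure $\nu$, and Assumption~\ref{A1} holds.

\emph{Step 2: the $r$-dimensional distributions.}
For $0\le j\le r$, let $\mathcal N_j$ be the space of bounded $F$ such that
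$we^{s_0H}g_1\cdots g_je^{s_jH}F=0$ for all times and all bounded scalar
multipliers. It is stable under $e^{tH}$ and is annihilated by $w$. A scalar
multiplier maps $\mathcal N_j$ into $\mathcal N_{j-1}$. By \eqref{eq:rnull},
$\mathcal N_j$ contains $h^\circ$ and every $zg$ with $g$ bounded. For
$F\in\mathcal N_j$, it follows that
\[
e^{t\hL}(f,F)=\Bigl(e^{tB}f,\
e^{tH}F+\int_0^te^{(t-s)H}z\,(e^{sB}f)_1\,ds\Bigr).
\]
Indeed, the right side is the evolution for $w=0$. Its second component stays in
$\mathcal N_j$, so all Duhamel terms containing $w$ vanish.

For bounded recorded functions $g^1,\dots,g^r$, put
\[
\Phi=g^1P_{s_1}g^2\cdots P_{s_{r-1}}Jg^r,\qquad
\bar\Phi=g^1e^{s_1B}g^2\cdots e^{s_{r-1}B}g^r .
\]
Starting from $h^\circ\in\mathcal N_r$, we obtain $h\Phi=(\bar\Phi,F)$ with
$F\in\mathcal N_0$. The first component of $e^{t\hL}(h\Phi)=hP_t\Phi$ is
therefore $e^{tB}\bar\Phi$. Letting $t\to\infty$ gives
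$\nu(\Phi)=\bar\nu(\bar\Phi)$. So the $r$-dimensional distributions agree.

\emph{Step 3: failure of the Markov property.}
For small $\varepsilon$, the operator $e^{\hL+\omega}$ has a simple dominant
eigenvalue $e^{\gamma(\varepsilon)}$, and $\gamma(0)=\gamma_0$. It is conjugate
to the positive operator $e^{\cL+\omega}$. By the Feynman--Kac formula,
\[
\gamma(\varepsilon)=\lim_{t\to\infty}\frac1t
\log\mathbb E_\nu\exp\int_0^t\omega(X_s)\,ds .
\]
At $\varepsilon=0$, the right eigenvector is
$(f^*,(\gamma_0-\omega-H)^{-1}zf_1^*)$ and the left eigenvector is $(\mu^*,0)$.
The first-order perturbation formula shows that $\gamma'(0)$ is the left side of
\eqref{eq:pairing}. Hence $\gamma(\varepsilon)\ne\gamma_0$ for small
$\varepsilon>0$.

If $Z$ were Markov, its two-dimensional distributions would determine its law.
By Step~2, this would be the law of the process generated by $B$, for which the
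limit above is $\gamma_0$. This contradiction completes the proof.
\end{proof}

\section{A two-regime example}\label{sec:example}

The model simulated in \cite[Section~6]{Ch} has $\X=\R$ and
\[
\begin{aligned}
\bL_1&=\tfrac12\partial_x^2-x\partial_x,&
\bar q_{12}(x)&=0.55+0.25\tanh x,\\
\bL_2&=\tfrac98\partial_x^2-2x\partial_x,&
\bar q_{21}(x)&=0.45-0.20\tanh x .
\end{aligned}
\]
Its exponential ergodicity is verified in \cite[Section~S.6]{Ch}. Apply
Theorem~\ref{thm:invisible}(iv) with $r=6$. This splits the first regime so that
the recorded process is not Markov, while its law at any six times is unchanged.

The first- and second-order estimators of \cite{Ch} and their variance
estimators are built from sums of functions of at most three consecutive
observations. These sums have the same means and covariances under the two
models, for every probe, design point, bandwidth, mesh and sample size.

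\section{Discussion}\label{sec:discussion}

For analytic models, the second-order identity always reveals unrecorded
differences in volatility. It reveals all memory in reversible models and in
models with one extra regime. In general, each further regime can postpone
detection by one order. For generic diffusion matrices in dimension at least
three, this delay is the only obstruction, and two-time distributions decide the
Markov property. In dimensions one and two, no fixed number of observation times
decides it.

These results concern the population quantities that the checks estimate. We
have not studied the power of a particular test. Two structural questions also
remain open. One is whether a generic irreversible drift restores completeness
in the plane. The other is whether, for $d\ge3$ and generic diffusion matrices,
the full Chapman--Kolmogorov equation implies the Markov property when the
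coefficients are only smooth. Remark~\ref{rem:smooth} shows that its
infinitesimal form does not.

\appendix
\section{Genericity of the symmetry condition}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
A quadratic form of rank at least three is irreducible. Part (iii) of
Assumption~\ref{A2} therefore follows from the nonvanishing of finitely many
determinants and $2\times2$ minors, each a nonzero polynomial in the entries of
the $\bar a_i$.

Suppose that (i) or (ii) fails for $a=\bar a_i$, $\alpha=\alpha_i$ and a
polynomial $p$ of degree $k\le R$. Write $\K$ for the relevant field of
coefficients. We show that $a$ satisfies one of finitely many nontrivial
polynomial differential equations, depending only on $d$ and $R$.

\emph{Step 1: a first-order system.}
In case (i), $p$ is nonzero at some point of $\{0,\dots,k\}^d$. After one of
finitely many linear changes of coordinates and division by a coefficient, $p$
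is monic of degree $k$ in $\xi_1$. Put $f=p$, and let $z$ be the vector of the
other coefficients of $p$. In case (ii), replace $p$ by its remainder modulo
$\alpha$ with respect to $\xi_1$. Put $f=\alpha$, and let $z$ be the vector of
the coefficients of this remainder. In both cases $f$ is irreducible, and the
length $s$ of $z$ is the dimension of the degree-$k$ part of $\K[\xi]/(f)$.

The remainder of $\{\alpha,p\}$ modulo $f$ vanishes. After clearing a power of
$a_{11}$ in case (ii), this is a fixed polynomial system $\mathsf F=0$ in $a,z$
and their first derivatives. Its symbol at an indeterminate covector $\eta$ is,
up to that factor, the linear map
\begin{equation}\label{eq:symbolmap}
(\dot\alpha,\dot p)\longmapsto
(\eta^\top a\xi)\,\dot p-(\eta\cdot\nabla_\xi p)\,\dot\alpha
\quad\text{modulo }f .
\end{equation}
Here $\dot\alpha$ is an arbitrary quadratic form, and $\dot p$ ranges over the
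$s$-dimensional space of variations of $z$.

\emph{Step 2: the symbol has rank at least $s+1$ over $\K(\eta)$.}
The polynomial $f$ remains irreducible over $\K(\eta)$ and does not divide
$\eta^\top a\xi$. So \eqref{eq:symbolmap} is injective in $\dot p$. If its rank
were $s$, then
\begin{equation}\label{eq:ideal}
\xi_j^2\,(\eta\cdot\nabla_\xi p)\in(f,\ \eta^\top a\xi)\subset\K(\eta)[\xi],
\qquad 1\le j\le d .
\end{equation}
Let $\xi^0$ be the generic point of $\{f=0\}$ over $\K$. Let $\eta^0$ be the
generic point of the hyperplane $\{\eta^\top a\xi^0=0\}$ over $\K(\xi^0)$.

The coordinates of $\eta^0$ are algebraically independent over $\K$. Otherwise
the linear form $\eta^\top a\xi^0$ would divide a nonzero element of
$\K[\eta]$. The ratios of the coordinates of $\xi^0$ would then be algebraic
over $\K$, whereas they have transcendence degree $d-2\ge1$.

We may therefore evaluate \eqref{eq:ideal} at $(\xi^0,\eta^0)$, obtaining
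$\eta^0\cdot\nabla_\xi p(\xi^0)=0$. By the choice of $\eta^0$, this gives
$\nabla_\xi p(\xi^0)=c\,a\xi^0$ for a scalar $c$. Euler's identity yields
\[
k\,p(\xi^0)=2c\,\alpha(\xi^0).
\]
In case (i), $p(\xi^0)=0$, and $c\ne0$ because $p$ does not divide all its
derivatives. So $p$ divides the irreducible form $\alpha$. In case (ii),
$\alpha(\xi^0)=0$, so $\alpha$ divides $p$. Both conclusions contradict the
choice of $p$.

\emph{Step 3: counting jets.}
Select $s+1$ equations of $\mathsf F$ whose symbols are independent. Their total
derivatives of order at most $t$ are polynomials in the $(t+1)$-jet of $(a,z)$.
Along the given solution, the gradients of these polynomials are linearly
independent over $\K$. Indeed, the highest-order part of a linear relation would
be a relation over $\K[\eta]$ among the selected symbols.

Put $D_t=\binom{t+d}{d}$ and $e=d(d+1)/2$. Let $\mathcal V$ be the set of
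complex $(t+1)$-jets at which all total derivatives of $\mathsf F$ up to order
$t$ vanish and have a Jacobian of rank at least $(s+1)D_t$. This set is
constructible, and
\[
\dim\mathcal V\le(e+s)D_{t+1}-(s+1)D_t<eD_{t+1}
\]
for a sufficiently large $t$ depending only on $s$ and $d$. The space of
$(t+1)$-jets of $a$ has dimension $eD_{t+1}$. Hence a nonzero polynomial
vanishes on the projection of $\mathcal V$ to that space. Multiplying by its
conjugate, we may take it to be real.

The jet of our solution lies in $\mathcal V$ on a nonempty open set of points.
So this polynomial vanishes on the jet of $a$ there, and by analyticity on all
of $\X$. The product of the finitely many polynomials obtained in this way, and
of those for part (iii), has the required property.
\end{proof}

\end{document}
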